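# The bending energy of a branch point in a non-Euclidean plate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the least bending energy of a hyperbolic disk that has a branch point at its centre. In the Föppl–von Kármán theory we prove that, among all finite energy isometric immersions with a branch point of order at least $n\ge3$ at the centre, the piecewise quadratic $n$-wave saddle is the unique minimizer up to rigid motions. No symmetry or boundary condition is imposed, and competitors may have further branch points. The inequality holds, with a remainder, on almost every concentric circle. We deduce that at a branch point of order $n$ of any finite bending isometric immersion of a negatively curved surface, the mean of $H^2$ over small disks is asymptotically at least $|K|\cot^2(\pi/n)$. This constant is sharp. If the branch point is free to move, the $n$-wave saddle is not even a local minimizer.

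## 1. Introduction

### 1.1. Wavy hyperbolic plates

A thin gel disk that swells more at its rim than at its centre acquires a metric of negative curvature and buckles. In experiments with constant curvature it forms a pattern of waves, whose number depends on the thickness [3]. Gemmer and Venkataramani [1, 2] modelled these shapes by isometric immersions made of $2n$ congruent saddle-shaped sectors. For $n\ge3$ the common vertex of the sectors is a topological defect, called a branch point. This paper computes the least energy that such a defect forces on the surrounding sheet.

### 1.2. Isometric immersions in two plate theories

*1.2.1. Kirchhoff model.* The admissible configurations are the $W^{2,2}$ isometric immersions $\mathbf x$ of a smooth metric $\mathbf g$ into $\mathbb R^3$ [4]. The Gaussian curvature $K<0$ is prescribed, so the bending energy is determined by $\int H^2$, where $H$ is the mean curvature.

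*1.2.2. Föppl–von Kármán (FvK) model.* For small slopes and constant curvature [5, 1], an **isometric immersion** is a function $\eta\in W^{2,2}_{\rm loc}$ with
$$\det D^2\eta=-1\quad\text{a.e.}\tag{1}$$
Write $H=\frac12\Delta\eta$, and let $\nu<1$ be the Poisson ratio. The bending energy on the unit disk $B_1$ is
$$\mathcal B[\eta]=\int_{B_1}\Big(\frac{4H^2}{1-\nu}+2\Big)\,dx\,dy .$$
The **$n$-wave saddle** $\eta_n$ equals $y(x-y\cot(\pi/n))$ for $0\le\theta\le\pi/n$ and is extended by odd reflections. It has $|H|=\cot(\pi/n)$ a.e.

The **order** of a point $z_0$ is one minus the winding number of $\nabla\eta-\nabla\eta(z_0)$ along small circles about $z_0$. In the Kirchhoff model it is one minus the index of the Gauss map. The order is always defined and is at least 2 (see section 2 and [9]). A **branch point** is a point of order at least 3. For $\eta_n$ the origin has order $n$.

### 1.3. Motivation and earlier work

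In [1] the wave number is enforced by symmetry: configurations of an annulus must be periodic and must vanish on $2n$ equally spaced rays. At dimensionless thickness $\tau$, the buckled energy in this class is bounded between $cn\tau^2$ and $Cn^2\tau^2$. The upper bound comes from $\eta_n$.

A free sheet is not held along any rays. We therefore ask whether topology alone selects $\eta_n$. *Among all isometric immersions with a branch point of order $n$ at the centre, which has the least bending energy?*

The known results on branch points do not decide this. Kirchheim [8, Theorem 2.20] proved that they are isolated for $W^{2,\infty}$ solutions of (1). Gemmer, Sharon, Shearman and Venkataramani [6] constructed solutions with unequal sectors and with cascades of branch points. Shearman and Venkataramani [7] developed the theory of branched surfaces with $K=-1$ and gave evidence that branching lowers the curvature of large disks. Derfner, Kupferman and Maor [9] proved that, in the full Kirchhoff class, branch points are isolated, occur with every order, and obstruct approximation by $C^2$ isometric immersions. We know of no earlier sharp energy bound in terms of the order of a branch point.

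The competitors form a large family. Their lines of inflection may curve, their sectors may be unequal, and they may branch again. There is no pointwise bound, since a right-angled sector can have $H=0$. We shall also see that $\eta_n$ ceases to be optimal if $H^2$ is replaced by $|H|$.

### 1.4. Outline of the paper and main results

In section 2 we describe the asymptotic curves of a solution of (1). We deduce that on a circle about a branch point, $\nabla\eta$ is made of $2n$ paths, each of which retraces itself. In section 3 we pair the outgoing and returning points of such a path. In section 4 we use this pairing to prove the main result.

**Theorem 1.1.** *Let $n\ge3$, let $\eta\in W^{2,2}_{\rm loc}(B_1)$ satisfy (1), and suppose that the origin has order at least $n$. Then on almost every circle centred at the origin,*
$$\int_0^{2\pi}\Big(H^2-\cot^2\frac\pi n\Big)d\theta\ \ge\ \frac1{24}\int_0^{2\pi}\Big(\sqrt{1+H^2}-\csc\frac\pi n\Big)^2d\theta .\tag{2}$$
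*Consequently*
$$\mathcal B[\eta]\ \ge\ 2\pi+\frac{4\pi\cot^2(\pi/n)}{1-\nu}=\mathcal B[\eta_n],$$
*with equality if and only if $\eta$ is a rotation of $\eta_n$ plus an affine function.*

In section 5 we transfer the bound to the Kirchhoff model.

**Theorem 1.2.** *Let $\mathbf g$ be a smooth metric with $K<0$, and let $\mathbf x$ be a $W^{2,2}$ isometric immersion of $\mathbf g$ with a branch point of order $n$ at $p$. Then, for geodesic disks $B_r(p)$,*
$$\liminf_{r\to0}\frac1{|B_r(p)|}\int_{B_r(p)}H^2\,dA_{\mathbf g}\ \ge\ |K(p)|\cot^2\frac\pi n .$$
*For each $n$ the constant is optimal.*

In section 6 we show that Theorem 1.1 needs the branch point to be at the centre.

**Proposition 1.3.** *For $n\ge3$ there are solutions of (1), arbitrarily close to $\eta_n$ in $W^{2,2}(B_1)$, that have a branch point of order $n$ and less bending energy than $\eta_n$.*

Section 7 discusses consequences and open questions.

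## 2. Asymptotic curves of finite energy isometric immersions

We use the theorem of Iwaniec and Šverák [10]. If $G$ is a planar $W^{1,2}$ map with $\det DG>0$ a.e. and $|DG|^2/\det DG\in L^1$, then $G$ is a holomorphic function composed with an orientation preserving homeomorphism. Thus $G$ is continuous, open and discrete, with positive index at every point. As an open map it satisfies the standard oscillation estimate on concentric disks,
$$(\operatorname{diam}G(B_\rho))^2\le\frac{C}{\log(R/\rho)}\int_{B_R}|DG|^2,\qquad \rho<R.\tag{3}$$
This applies locally to $G=(\eta_x,-\eta_y)$ whenever $\eta$ solves (1).

Throughout this section $\eta\in W^{2,2}_{\rm loc}(B_1)$ solves (1). With $z=(x,y)$, define
$$a=\tfrac12\big(z+(\eta_y,-\eta_x)\big),\qquad b=\tfrac12\big(z-(\eta_y,-\eta_x)\big).$$
Then
$$a+b=z,\qquad \det Da=\det Db=0,\qquad \operatorname{div}a=\operatorname{div}b=1,$$
and $a-b$ is $\nabla\eta$ rotated through a right angle. For smooth solutions this decomposition is classical (cf. [11]), and the level curves of $a$ and $b$ are the asymptotic curves. For Lipschitz maps, the principle that maps of rank one factor through trees is due to Wenger and Young [12]. We need a version for the Sobolev maps $a$ and $b$.

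### 2.1. Two trees

We use three facts about the topological dimension of compact metric spaces [14, Theorems IV.3, VI.7 and VI.4].

* (D1) A planar set with empty interior has dimension at most 1.
* (D2) A continuous map with totally disconnected fibres does not lower dimension.
* (D3) If $\dim X\le m$, every continuous map from a closed subset of $X$ to $S^m$ extends to $X$.

Fix a closed disk $\mathcal D\subset B_1$. Let $\pi_a:\mathcal D\to T_a$ be the quotient map that collapses each connected component of each level set of $a|_{\mathcal D}$. By the monotone–light factorization [15], $T_a$ is a locally connected metrizable continuum, and $a=\hat a\circ\pi_a$ where $\hat a$ has totally disconnected fibres. We give $T_a$ a geodesic metric, which exists by Bing's theorem [16]. Define $T_b$, $\pi_b$ and $\hat b$ in the same way.

**Lemma 2.1.** *The spaces $T_a$ and $T_b$ have dimension at most 1 and contain no simple closed curve. Thus they are compact metric trees.*

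*Proof.* By (3) and $|D^2\eta|^2\ge2$, we have $(\operatorname{diam}a(B_\rho))^2\le C\int_{B_{2\rho}}|D^2\eta|^2$ for concentric disks in $B_1$. A Whitney covering gives $|a(U)|\le C\int_U|D^2\eta|^2$ for every open set $U$. Hence $a$ maps null sets to null sets. Since $\det Da=0$, the area formula gives $|a(\mathcal D)|=0$. By (D1) and (D2), $\dim T_a\le1$.

Suppose that $T_a$ contains a simple closed curve $\Gamma$. By (D3), a homeomorphism $\Gamma\to S^1$ extends to a map $\phi:T_a\to S^1$. The map $\phi\circ\pi_a$ lifts to a real function on $\mathcal D$. This lift is constant on the connected fibres of $\pi_a$, so $\phi$ also lifts to $\mathbb R$. That is impossible on $\Gamma$. The proof for $T_b$ is the same. ∎

### 2.2. The sectors at a point

The next proposition shows that every solution is locally an assembly of sectors, of the kind constructed in [6, 7]. We write $p\times p'=\det(p,p')$.

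**Proposition 2.2.** *Let $z_0$ have order $k$. There are simple rectifiable arcs $\gamma_i:[0,1]\to\mathbb R^2$, $i\in\mathbb Z/2k\mathbb Z$, with $\gamma_i(0)=0$, such that the maps*
$$(s,t)\mapsto z_0+\gamma_i(s)+\gamma_{i+1}(t)$$
*embed $[0,1]^2$ as $2k$ sectors that tile a neighbourhood of $z_0$ in counterclockwise order. On the $i$th sector, $(a-a(z_0),\,b-b(z_0))$ equals $(\gamma_i(s),\gamma_{i+1}(t))$ if $i$ is even and $(\gamma_{i+1}(t),\gamma_i(s))$ if $i$ is odd.*

*Proof.* Take $\mathcal D$ centred at $z_0$, and let $U$ be a smaller concentric open disk. Since $a+b=z$, the map $\Pi=(\pi_a,\pi_b)$ embeds $\mathcal D$ in $X=T_a\times T_b$. The space $X$ is contractible and has dimension at most 2.

*Step 1: $\Pi(U)$ lies in a product of finite trees.* Let $0<\epsilon<\operatorname{dist}(\Pi(\overline U),\Pi(\partial\mathcal D))$. Take the subtrees spanned by sufficiently dense finite subsets of $T_a$ and $T_b$, and let $X'$ be their product. Sliding along geodesics deforms $X$ into the contractible set $X'$ while moving points by less than $\epsilon$. Hence the loop $\Pi|_{\partial\mathcal D}$ contracts within the compact set
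$$Y=X'\cup\{\operatorname{dist}(\cdot,\Pi(\partial\mathcal D))\le\epsilon\}.$$
This contraction and $\Pi$ together define a map $\Psi:S^2\to\Pi(\mathcal D)\cup Y$.

If $\Pi(U)\not\subset X'$, there is a closed disk $W\subset U$ with $\Pi(W)\cap Y=\emptyset$. Define $\phi:\Pi(\mathcal D)\cup Y\to W/\partial W\cong S^2$ to be $\Pi^{-1}$ on $\Pi(W)$ and the collapsed point elsewhere. Then $\phi$ is continuous and $\phi\circ\Psi$ has degree $\pm1$. By (D3), $\phi$ extends to the contractible space $X$, so this degree is zero. The contradiction shows that $\Pi(U)\subset X'$.

*Step 2: the sectors.* Subdivide the two finite trees so that $\Pi(z_0)$ is a vertex of the square complex $X'$ whose closed star misses $\Pi(\mathcal D\setminus U)$. The set $\Pi(\mathcal D)$ meets each open square of this star in a relatively closed set, which is also open by invariance of domain. So each such square is contained in $\Pi(\mathcal D)$ or disjoint from it.

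The preimage of the edges has empty interior. Therefore, in the open star, $\Pi(\mathcal D)$ is a union of squares with vertex $\Pi(z_0)$. This union is a surface, so the squares form a single cycle. The edges of the cycle at $\Pi(z_0)$ come alternately from $T_a$ and $T_b$. Two edges span only one square, so the cycle has length $2\ell\ge4$. Restricting $\hat a-a(z_0)$ and $\hat b-b(z_0)$ to these edges gives the arcs $\gamma_i$. We number them counterclockwise, with the even ones coming from $T_a$.

For even $i$, join the interiors of sectors $i$ and $i+1$ by a segment on which $a$ is absolutely continuous. Its image in the tree $T_a$ contains an initial piece of the $i$th edge. So an initial piece of $\gamma_i$ has finite length. Odd $i$ are treated using $b$. After shortening, all the arcs are rectifiable.

*Step 3: $\ell=k$.* By Green's formula, the image of $[0,s]\times[0,t]$ in the $i$th sector has area $\gamma_i(s)\times\gamma_{i+1}(t)$. This product is therefore positive for all $s,t>0$. Positivity persists under the homotopy $(1-\mu)\gamma_i(s)+\mu s\gamma_i(1)$, $0\le\mu\le1$. Hence neither of $\gamma_i(s)\pm\gamma_{i+1}(t)$ vanishes for $(s,t)\ne0$ during the homotopy, and winding numbers can be computed with straight arcs.

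Let $\alpha_i\in(0,\pi)$ be the angle from $\gamma_i(1)$ to $\gamma_{i+1}(1)$. Across the $i$th sector, the sum $\gamma_i+\gamma_{i+1}$ turns through $\alpha_i$ and the difference turns through $\alpha_i-\pi$. The sum represents $z-z_0$, so $\sum\alpha_i=2\pi$. Thus $a-b$ has index $1-\ell$, and $\ell=k$. ∎

**Corollary 2.3.** *Each level set of $a$ or $b$ is a locally finite graph without endpoints or cycles. Every arc of a level set issuing from a point of $B_r$, $r<1$, can be continued in that level set to $\partial B_r$.*

*Proof.* By Proposition 2.2, near each of its points a level set consists of finitely many arcs, and at least two. If $a$ were constant on the boundary of a Jordan domain $W$, then $|W|=\int_W\operatorname{div}a=0$, which is absurd. The same holds for $b$. Finally, only finitely many edges meet $\overline B_r$, so a path that never turns back must reach $\partial B_r$. ∎

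### 2.3. Restriction to a circle

Following Hambly and Lyons [13], call a path $c$ on a compact interval $I$ **tree-like** if there is a continuous function $f\ge0$, vanishing at the ends of $I$, such that
$$f(\theta)=f(\theta')=\min_{[\theta,\theta']}f\quad\Longrightarrow\quad c(\theta)=c(\theta').\tag{4}$$

Suppose now that the origin has order at least $n$. Subtract a linear function so that $a(0)=b(0)=0$. Let $(e_r,e_\theta)$ be the polar frame. For fixed $r<1$, write $a(\theta)$ and $b(\theta)$ for $a(re_r)/r$ and $b(re_r)/r$. For almost every $r$ these paths belong to $W^{1,2}$ and their derivatives are given by the chain rule. We consider only such $r$.

**Lemma 2.4.** *There are increasing angles $\theta_i$, with $\theta_{i+2n}=\theta_i+2\pi$, that have the following property. On $I_i=[\theta_{i-1},\theta_{i+1}]$ let $c_i=a$ if $i$ is even and $c_i=b$ if $i$ is odd. Then $c_i$ is tree-like, vanishes at the ends of $I_i$, and satisfies $c_i(\theta_i)=e_r(\theta_i)$. In particular it has length at least 2.*

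*Proof.* Take $2n$ consecutive arcs $\gamma_i$ at the origin. On them, alternately, $b=0$ and $a=0$. Continue each within its level set until it first meets $\partial B_r$, at the angle $\theta_i$. The continuations meet only at the origin, because there are no cycles and $a=b=0$ implies $z=0$. So they keep their cyclic order.

For even $i$, form $T_a$ from $\overline B_r$ and let $f(\theta)$ be the distance from $\pi_a(0)$ to $\pi_a(re_r(\theta))$. Then $f(\theta_{i\pm1})=0$. In a tree, a path between two distinct points at the same distance from the root must pass strictly closer to the root. This gives (4). For odd $i$ use $T_b$. ∎

We also record what (1) says about the velocities $a'$ and $b'$. The matrix $D^2\eta-H\,\mathrm{Id}$ is $\sqrt{1+H^2}$ times a reflection. Hence
$$a'+b'=e_\theta,\qquad |a'-b'-He_r|=\sqrt{1+H^2}.\tag{5}$$
Expanding the square, with subscripts for components in the polar frame, gives
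$$|a'|^2=a'_\theta+Ha'_r,\qquad |b'|^2=b'_\theta-Hb'_r,\qquad a'\cdot b'=-H\,a'\times b'.\tag{6}$$

## 3. Paths that retrace themselves

The two ends of an asymptotic curve carry the same value of $a$ or of $b$. The next lemma recovers this pairing of points of the circle from property (4).

**Lemma 3.1.** *Let $c:I\to\mathbb R^2$ be absolutely continuous and tree-like. There is a Borel set $E\subset\{c'\neq0\}$, with $c'=0$ a.e. outside $E$, and a Borel involution $\theta\mapsto\theta^*$ of $E$ such that:*

1. *the involution preserves the measure $ds=|c'|\,d\theta$;*
2. *the unit tangent $\mathbf t=c'/|c'|$ satisfies $\mathbf t(\theta^*)=-\mathbf t(\theta)$;*
3. *if $\sigma=\frac12|\theta^*-\theta|$ on $E$ and $\sigma=0$ elsewhere, then every nonincreasing function $\varphi$ satisfies*
$$\int_I\varphi(\sigma)\,d\theta\ \ge\ 2\int_0^{|I|/2}\varphi(x)\,dx .$$

*Proof.* Consider the ends of $I$, the countably many strict local minima of $f$, and the points where $c'$ is zero or undefined. Their images under $c$ lie in a Borel set $N$ of zero length. Put $E=I\setminus c^{-1}(N)$. By the area formula, $c'=0$ a.e. outside $E$.

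Let $\theta\in E$. Then $f(\theta)>0$ by (4). Let $[\theta_-,\theta_+]$ be the component of $\{f\ge f(\theta)\}$ containing $\theta$. By (4), $c(\theta_\pm)=c(\theta)$, so $\theta_\pm\in E$.

As $y\uparrow f(\theta)$, the component of $\{f\ge y\}$ containing $\theta$ shrinks to $[\theta_-,\theta_+]$. Hence $c(\theta_--\epsilon)=c(\theta_++\epsilon')$ for arbitrarily small $\epsilon,\epsilon'>0$. It follows that $\mathbf t(\theta_+)=-\mathbf t(\theta_-)$, and in particular $\theta_-\ne\theta_+$.

If $\theta$ were interior to $[\theta_-,\theta_+]$, it would be a non-strict local minimum of $f$, and (4) would give $c'(\theta)=0$. So $\theta$ is one endpoint, and we define $\theta^*$ to be the other. This is an involution satisfying item 2. It is Borel because $\theta_\pm$ are semicontinuous functions of $\theta$. It permutes each fibre of $c$ in $E$, so item 1 follows from the area formula.

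For item 3, fix $0<2x\le|I|$. Choose an interval $W\subset I$ of length $2x$ that maximizes $y=\min_Wf$. If $\theta\in W\cap E$ and $f(\theta)>y$, maximality gives $\theta_+-\theta_-<2x$. On $W\cap\{f=y\}$ the path $c$ is constant by (4), so almost no point of this set is in $E$. Thus $|\{\sigma\le x\}|\ge2x$ for all such $x$, which implies item 3. ∎

For a pair $\theta<\theta^*$, write the direction angle of $\mathbf t(\theta)$ as $\theta+\sigma+\psi$. By item 2, the polar components of the tangent are
$$(t_r,t_\theta)=\begin{cases}(\cos(\sigma+\psi),\ \sin(\sigma+\psi))&\text{at }\theta,\\ (-\cos(\sigma-\psi),\ \sin(\sigma-\psi))&\text{at }\theta^*.\end{cases}\tag{7}$$

## 4. The lower bound for the bending energy

Put
$$\alpha=\frac\pi n\le\frac\pi3,\qquad L=\tfrac12\tan\alpha,\qquad q=\sqrt{1+H^2}\,\sin\alpha,\qquad h(u)=u-\sin u .$$
Then $q\ge\sin\alpha$ always, and $q=1$ for $\eta_n$. For $u\in[0,\alpha]$ and a vector $p=(p_r,p_\theta)$, define
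$$m(u,p)=h(u)+(1-\cos\alpha)|p|+\sin\alpha\,(\sec u-1)\big[|p_r|\sin(\alpha-u)-p_\theta\cos(\alpha-u)\big].$$

The function $m$ serves as a calibration. We bound $m(u,a')+m(v,b')$ from above by the energy density, for arbitrary $u$ and $v$. We then choose $u$ and $v$ from the pairing and bound the integral of $m$ from below.

### 4.1. A pointwise estimate

Define
$$P(u,x)=h(x)-h(u)-\tfrac12(\sec u-1)\big(\sin(2x-u)-\sin u\big),\qquad j(x)=-L\cos x-h(x).$$

**Lemma 4.1.** *Let $u,v\in[0,\alpha]$ and $\delta\in[0,\pi/4]$. Put $\bar u=\alpha/2-\delta$, $\bar v=\alpha/2+\delta$ and*
$$\mathcal P=P(u,\bar u)+P(v,\bar v),\qquad \mathcal J=j(u)-j(\bar u)+j(v)-j(\bar v).$$
*Then $\mathcal J^2\le2L\sin\alpha\;\mathcal P$.*

*Proof.* Let $P_0(u,x)=\int_u^x(\cos u-\cos t)\,dt$, which is nonnegative for $-u\le x\le\pi$. Direct computation gives
$$P(u,x)=P_0(u,x)+\tfrac12(\sec u-1)P_0(u,2x-u).$$
So $P\ge P_0$ for $x\in[0,\alpha]$.

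On $[0,\alpha]$ we have $j'(t)=\sin t\,(L-\tan\frac t2)$. Since $\tan\frac\alpha2\le L$ and $\sin t\le2\tan\frac t2$,
$$0\le j'(t)\le\min\{L\sin t,\ L^2/2\}.$$
Therefore, for $x\in[0,\alpha]$,
$$(j(x)-j(u))^2=2\int_u^x(j(t)-j(u))\,j'(t)\,dt\le L^3P_0(u,x).$$
It follows that
$$\mathcal J^2\le2L^3\mathcal P\qquad\text{for }\delta\le\alpha/2.\tag{8}$$

Now let $\alpha/2\le\delta\le\pi/4$, keep $u$ and $v$ fixed, and put $w=\cos\frac\alpha2-\cos\delta\ge0$. Since $u-2\bar u\in[0,\pi/2]$ and $2\bar v-v\in[2\delta,\pi]$,
$$\begin{aligned}\partial_\delta\mathcal P&=2\sin\tfrac\alpha2\sin\delta+(\sec u-1)\cos(u-2\bar u)-(\sec v-1)\cos(2\bar v-v)\\&\ge(1-\cos\alpha)-(\sec\alpha-1)\cos2\delta\\&=2(\sec\alpha-1)\,w\,(\cos\tfrac\alpha2+\cos\delta)\ \ge\ 4(\sec\alpha-1)\,w\sin\delta .\end{aligned}$$
Hence $\mathcal P(\delta)-\mathcal P(\alpha/2)\ge2(\sec\alpha-1)w^2$. Also
$$j(\bar u)+j(\bar v)=-\alpha-\sin\tfrac\alpha2\,(\sec\alpha-1)\cos\delta,$$
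so $|\mathcal J(\delta)-\mathcal J(\alpha/2)|=\sin\frac\alpha2\,(\sec\alpha-1)\,w$. Combining these two facts with (8) at $\delta=\alpha/2$, by the Cauchy–Schwarz inequality, gives
$$\mathcal J^2\le\Big(2L^3+\tfrac12\sin^2\tfrac\alpha2\,(\sec\alpha-1)\Big)\mathcal P .$$
By (8) this also holds for $\delta\le\alpha/2$. The ratio of the constant to $2L\sin\alpha$ is
$$\frac{\sin\alpha}{4\cos^2\alpha}+\frac14\tan^2\frac\alpha2\ \le\ \frac{\sqrt3}2+\frac1{12}<1.\qquad∎$$

**Lemma 4.2.** *If $a'$ and $b'$ satisfy (5), then for all $u,v\in[0,\alpha]$,*
$$m(u,a')+m(v,b')\le\alpha+L(q^2-1)-\tfrac L2(q-1)^2 .$$

*Proof.* Write $|H|=\cot\omega$ with $0<\omega\le\pi/2$, so that $q=\sin\alpha/\sin\omega$. By (5) there is an angle $\delta$ such that
$$2|a'_r|=2|b'_r|=\frac{|\cos\omega+\cos2\delta|}{\sin\omega},\qquad 2a'_\theta=1+\frac{\sin2\delta}{\sin\omega},\qquad 2b'_\theta=1-\frac{\sin2\delta}{\sin\omega}.$$
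The function $m$ increases with $|p_r|$, so we may replace $\cos2\delta$ by $|\cos2\delta|$. Exchanging $(u,a')$ and $(v,b')$ if necessary, we may assume $0\le\delta\le\pi/4$. Then
$$|a'|+|b'|=\frac{\cos(\omega/2-\delta)+\cos(\omega/2+\delta)}{\sin\omega}=\cos\delta\,\csc\tfrac\omega2 .$$

As functions of $\kappa=\csc\omega$, both $\cot\omega=\sqrt{\kappa^2-1}$ and $\csc\frac\omega2=\sqrt{\kappa^2+\kappa}+\sqrt{\kappa^2-\kappa}$ are concave. Their tangent lines at $\omega=\alpha$ give
$$\cot\omega\le q\cot\alpha+(q-1)\tan\alpha,\qquad (1-\cos\alpha)\csc\tfrac\omega2\le2\sin\tfrac\alpha2+2L(q-1)\cos\tfrac\alpha2 .$$
With $\bar u,\bar v$ as in Lemma 4.1, the second inequality yields
$$(1-\cos\alpha)(|a'|+|b'|)\le\sin\bar u+\sin\bar v+L(q-1)(\cos\bar u+\cos\bar v).$$
By the first, twice the square bracket in $m(u,a')$ is
$$\cot\omega\sin(\alpha-u)-\cos(\alpha-u)+\frac{\sin(2\bar u-u)}{\sin\omega}\ \le\ q\,\frac{\sin(2\bar u-u)-\sin u}{\sin\alpha}+(q-1)\frac{\cos u}{\cos\alpha}.$$
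So the last term of $m(u,a')$ is at most
$$q\big(h(\bar u)-h(u)-P(u,\bar u)\big)+L(q-1)(1-\cos u).$$
The same bound holds for $m(v,b')$ with $v,\bar v$. Adding, and using $\bar u+\bar v=\alpha$, we obtain
$$m(u,a')+m(v,b')\le\alpha+2L(q-1)+(q-1)\mathcal J-q\mathcal P .$$
By Lemma 4.1 and $q\ge\sin\alpha$,
$$(q-1)\mathcal J\le\frac L2(q-1)^2+\frac{\mathcal J^2}{2L}\le\frac L2(q-1)^2+q\mathcal P.$$
The lemma follows because $2(q-1)+\frac12(q-1)^2=q^2-1-\frac12(q-1)^2$. ∎

### 4.2. The contribution of one path

Let $c=c_i$ and $I=I_i$ be as in Lemma 2.4, and let $E$ and $\sigma$ be given by Lemma 3.1. Define
$$u=(\alpha-\sigma)_+,\qquad d=(\alpha-|I|/2)_+ .$$
For $\eta_n$ we have $|I|=2\alpha$, so $d$ measures how much narrower $I$ is than in the symmetric configuration.

**Lemma 4.3.** *We have*
$$\int_Im(u,c')\,d\theta\ \ge\ \alpha^2-\frac{d^4}{12}+(1-\cos\alpha)\big(\operatorname{length}(c)-2\big).$$

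*Proof.* The last term of $m$ vanishes where $\sigma\ge\alpha$, and a.e. outside $E$. Where $\sigma<\alpha$, (7) shows that $|t_r|\sin\sigma-t_\theta\cos\sigma$ is at least $-\sin\psi$ at $\theta$ and at least $\sin\psi$ at $\theta^*$. The involution preserves $u$ and $ds$, so the last term of $m$ has nonnegative integral.

By item 3 of Lemma 3.1 and $h(x)\le x^3/6$,
$$\int_Ih(u)\,d\theta\ge2\int_d^\alpha h(x)\,dx\ge\alpha^2-2(1-\cos\alpha)-\frac{d^4}{12}.$$
The middle term of $m$ integrates to $(1-\cos\alpha)\operatorname{length}(c)$. ∎

The loss $d^4/12$ is recovered from the fact that a narrow interval forces large curvature.

**Lemma 4.4.** *We have $\displaystyle d^4\le\frac{11L}4\int_I(q-1)^2\,d\theta$.*

*Proof.* Assume $d>0$, so that $\sigma\le\alpha-d$. Put
$$V=|c'|,\qquad V_0(\sigma)=\frac{\cos(\alpha-\sigma)}{\sin\alpha},\qquad e=(|H|-\cot\alpha)_+ .$$
By (6), $V\le t_\theta+|t_r|\cot\alpha+e$ a.e. on $E$. Let a star denote evaluation at $\theta^*$. By (7),
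$$V+V^*\le2\sin\sigma\cos\psi+2\cot\alpha\,\max\{\cos\sigma|\cos\psi|,\ \sin\sigma|\sin\psi|\}+e+e^*.$$
If the first entry attains the maximum, the trigonometric terms sum to at most $2V_0$. Otherwise they sum to at most $2\sin\sigma/\sin\alpha\le2V_0$. Hence $V+V^*\le2V_0+e+e^*$, and
$$2-\frac{V_0}V-\frac{V_0}{V^*}\le2-\frac{4V_0}{V+V^*}\le\frac{2(e+e^*)}{V+V^*}\le2\Big(\frac eV+\frac{e^*}{V^*}\Big).$$
Integration against the invariant measure $ds=V\,d\theta$ gives $\int_E(V-V_0)\,d\theta\le2\int_Ie\,d\theta$.

We know that $\int_EV\,d\theta\ge2$. Item 3 of Lemma 3.1, applied to $-V_0$, gives $\int_EV_0\,d\theta\le2-2\sin d/\sin\alpha$. The first tangent line inequality in the proof of Lemma 4.2 gives $e\le|q-1|/(\sin\alpha\cos\alpha)$. Therefore
$$\sin d\cos\alpha\le\int_I|q-1|\,d\theta\le\Big(2(\alpha-d)\int_I(q-1)^2\,d\theta\Big)^{1/2}.$$
Finally, use $\sin t\ge\frac45t$ on $[0,\frac\pi3]$, $\cos\alpha\ge\frac12$, $d^2(\alpha-d)\le\frac4{27}\alpha^3$ and $\alpha^2<1.1$. These give
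$$\frac L4\int_I(q-1)^2\,d\theta\ \ge\ \frac{\sin\alpha\cos\alpha\sin^2d}{16(\alpha-d)}\ \ge\ \frac{0.108}{\alpha^2}\,d^4\ \ge\ \frac{d^4}{11}.\qquad∎$$

### 4.3. Proof of Theorem 1.1

Let $Z=\int_0^{2\pi}(q-1)^2\,d\theta$. The intervals $I_i$ with even $i$ tile the circle, and so do those with odd $i$. Lemma 4.4 therefore gives $\sum_id_i^4/12\le\frac{11}{24}LZ$.

Sum Lemma 4.3 over the $2n$ intervals and apply Lemma 4.2. Since $2n\alpha^2=2\pi\alpha$, the constant terms cancel, and
$$L\int_0^{2\pi}(q^2-1)\,d\theta\ \ge\ \frac L{24}Z+(1-\cos\alpha)\sum_i\big(\operatorname{length}(c_i)-2\big).\tag{9}$$
Every length is at least 2. Dividing by $L\sin^2\alpha$ gives (2), and integrating in $r$ gives the bound for $\mathcal B$.

Suppose that $\mathcal B[\eta]=\mathcal B[\eta_n]$. Then the left side of (9) vanishes on almost every circle. On such a circle $|H|=\cot\alpha$ a.e., and each $c_i$ has length 2. Hence $c_i$ stays on the segment from $0$ to $e_r(\theta_i)$.

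For $\theta\in[\theta_i,\theta_{i+1}]$, the vector $e_r(\theta)=c_i+c_{i+1}$ is then a nonnegative combination of $e_r(\theta_i)$ and $e_r(\theta_{i+1})$. So $\theta_{i+1}-\theta_i<\pi$, and $c_i,c_{i+1}$ are the components of $e_r(\theta)$ in these two directions. Their derivatives are nonzero a.e. The last identity in (6) now gives $\theta_{i+1}-\theta_i\in\{\alpha,\pi-\alpha\}$. The $2n$ gaps add up to $2n\alpha$, so all of them equal $\alpha$. Thus on this circle $\nabla\eta$ agrees with the gradient of a rotation of $\eta_n$.

The image under $a$ of each such circle is a star with $n$ equally spaced arms, and the directions of the arms determine the rotated copy of $\eta_n$. By Corollary 2.3, $a(\partial B_\rho)\subset a(\partial B_r)$ for $\rho<r$. So the copy does not depend on the radius, and continuity of $\nabla\eta$ identifies $\eta$ on the whole disk. The converse is immediate. ∎

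## 5. Branch points in the Kirchhoff model

We use two facts recorded in [9, Proposition 3.2 and equation (3.1)]. The Gauss map $\mathbf N$ of a $W^{2,2}$ isometric immersion with $K<0$ is continuous, and the Gauss equation holds almost everywhere.

*Proof of Theorem 1.2.* Scale so that $K(p)=-1$, use normal coordinates at $p$, and assume $\mathbf N(p)=(0,0,1)$. We may suppose that the lower limit is finite and is attained along radii $r_j\to0$.

The second fundamental form satisfies $|\mathrm{II}|^2=4H^2-2K$, so the fields $\mathrm{II}(r_jz)$ are bounded in $L^2(B_1)$. Hence the bounded fields $F_j(z)=D\mathbf x(r_jz)$ satisfy $\|DF_j\|_{L^2(B_1)}=O(r_j)$. A subsequence converges in $L^2$ to a constant matrix. After a rotation about the vertical axis, this matrix is the standard inclusion of $\mathbb R^2$ in $\mathbb R^3$.

Put $G_j(z)=-r_j^{-1}(N_1,N_2)(r_jz)$. Then $G_j(0)=0$ and $DG_j$ is bounded in $L^2$. By the Gauss equation,
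$$\det DG_j(z)=\big(N_3K\sqrt{\det\mathbf g}\,\big)(r_jz)\to-1\quad\text{uniformly}.$$
By [10], for large $j$ the map $G_j$ is open and discrete, with negative index everywhere. By (3), a subsequence converges to a map $G$, locally uniformly and weakly in $W^{1,2}$. Weak continuity of the Jacobian gives $\det DG=-1$.

We have $\mathrm{II}=-(D\mathbf x)^TD\mathbf N$, so the convergence of $F_j$ implies $\mathrm{II}(r_j\,\cdot)-DG_j\to0$ in $L^1$. Therefore $DG$ is symmetric, and $G=\nabla\eta$ for a solution $\eta$ of (1). Moreover $H(r_j\,\cdot)\rightharpoonup\frac12\Delta\eta$ in $L^2$.

Take a small closed disk about the origin that contains no other zero of $G$. For large $j$, the maps $G$ and $G_j$ have the same winding number on its boundary. This number is at most $1-n$, because $G_j$ has index $1-n$ at the origin and negative index at its other zeros. So the origin has order at least $n$ for $\eta$. Theorem 1.1 and weak lower semicontinuity of the $L^2$ norm give the inequality.

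Equality holds for the periodic Amsler surfaces of [2]. They have $K=-1$ and consist of $2n$ smooth sectors, bounded by asymptotic lines that meet at the angle $\pi/n$. Thus $H^2\to\cot^2(\pi/n)$ at their centre. ∎

**Corollary 5.1.** *A $W^{2,2}$ isometric immersion with $K<0$ has no branch points if its principal curvatures satisfy $\max\{|k_1/k_2|,|k_2/k_1|\}\le\Lambda$ a.e. for some $\Lambda<3$. The number 3 is optimal.*

*Proof.* The hypothesis gives $H^2/|K|\le(\Lambda-1)^2/(4\Lambda)<\frac13=\cot^2(\pi/3)$, so Theorem 1.2 excludes branch points. At the centre of the three-wave Amsler surface the ratio tends to 3. ∎

## 6. Moving the branch point

We use the piecewise quadratic solutions of [6]. Let $\mathbf e_0=(1,0),\mathbf e_1,\dots,\mathbf e_{2n}=\mathbf e_0$ be unit vectors whose consecutive angles $\alpha_i\in(0,\pi)$ add up to $2\pi$. Define
$$\eta(z_0+s\mathbf e_i+t\mathbf e_{i+1})=(-1)^i\,st\sin\alpha_i,\qquad s,t\ge0.\tag{10}$$
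This is a $C^{1,1}$ solution of (1) with a branch point of order $n$ at $z_0$. On the $i$th sector $|H|=|\cot\alpha_i|$.

*Proof of Proposition 1.3.* Let $\beta_i=\cos((i+\frac12)\alpha)$, so that $\sum\beta_i=0$ and $\sum\beta_i^2=n$. In (10) take $z_0=(\epsilon,0)$ and $\alpha_i=\alpha-\mu\epsilon\beta_i$. As $\epsilon\to0$ these solutions converge to $\eta_n$ in $W^{2,2}(B_1)$.

The distance from $z_0$ to the unit circle in the direction $\phi$ is $1-\epsilon\cos\phi+O(\epsilon^2)$. So the $i$th sector meets $B_1$ in a set of area $\frac12\alpha_i-2\epsilon\beta_i\sin\frac\alpha2+O(\epsilon^2)$. With $F=\cot^2$, Taylor expansion gives
$$\int_{B_1}\big(H^2-F(\alpha)\big)=n\epsilon^2\Big[2\mu F'(\alpha)\sin\tfrac\alpha2+\tfrac14\mu^2\big(\alpha F''(\alpha)+2F'(\alpha)\big)\Big]+O(\epsilon^3).$$
Since $F'(\alpha)<0$, the bracket is negative for a small fixed $\mu>0$. ∎

**Remark 6.1.** Take $z_0=0$ and unequal acute angles in (10). Strict concavity of $t\cot t$ gives
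$$\int_{B_1}|H|=\tfrac12\sum\alpha_i\cot\alpha_i<\pi\cot\alpha .$$
So $\eta_n$ does not minimize the $L^1$ norm of $H$, even with the branch point at the centre. By Theorem 1.1 and Hölder's inequality, it does minimize the $L^p$ norm for every $p\ge2$.

## 7. Discussion

Theorem 1.1 shows that the straight lines of inflection and the equal sectors assumed in [1] follow from energy minimization, once a defect of order $n$ sits at the centre of the disk. In particular it covers every solution of (1) that is merely $2\pi/n$-periodic in $\theta$, including twisted ones. For such a solution the index of $\nabla\eta$ at the origin is congruent to 1 modulo $n$, so the order is a multiple of $n$.

The bound also applies in a domain of any shape. By scaling, a branch point of order $n$ at distance $\rho$ from the edge raises the energy above that of the saddle $\eta=xy$ by at least $4\pi\rho^2\cot^2(\pi/n)/(1-\nu)$. These contributions add over disjoint disks. In the Kirchhoff model, Theorem 1.2 identifies $1/\sqrt3$ as the level that $|H|/\sqrt{|K|}$ must reach for a branch point to exist. This may be compared with the value near 1 at which branch points are found numerically to become favourable [6].

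Our results concern isometric immersions, and two questions remain open. First, Proposition 1.3 shows that the centre of a disk is an unstable position for the defect. The sheets studied in [1] are annuli of positive thickness, and we do not know whether a hole can hold the defect in place. Second, Theorem 1.2 is sharp only in the limit of small radius. The evidence in [7] suggests that further branch points lower the energy of large hyperbolic disks. It would be interesting to know whether the periodic Amsler surface is the exact minimizer below some critical radius.
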